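\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Linear rates for compositions of nonexpansive mappings up to the critical diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leu\c{s}tean and Nicolae computed rates of asymptotic regularity for the cyclic Halpern iteration of $N$ nonexpansive mappings in $(r,\delta)$-convex spaces. In a CAT$(\kappa)$ space these rates degenerate as the size of the domain approaches $D_\kappa/2$, where $D_\kappa=\pi/\sqrt\kappa$. We show that, on a domain of radius $M\le D_\kappa/2$ about the anchor, suitable steps give a residual of at most $2M/(m+2)$ after $m$ cycles. For $M=D_\kappa/2$ this is exactly optimal among all deterministic methods. By moving the anchor we obtain a linear rate on every convex set of diameter less than $D_\kappa$, and this threshold is sharp. We also determine, up to absolute constants, the best rate of the iteration in general $(r,\delta)$-convex spaces.\\

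\noindent{\em MSC:} 47J25; 47H09; 53C23.\\

\noindent{\em Keywords:} Rates of asymptotic regularity; Halpern iteration; Families of nonexpansive mappings; CAT$(\kappa)$ spaces; Approximate fixed points.
\end{abstract}

\section{Introduction}

Let $C$ be a convex subset of a geodesic space, and let $T_1,\ldots,T_N$ be nonexpansive self-mappings of $C$, extended periodically by $T_{n+N}=T_n$. The cyclic Halpern iteration with anchor $u\in C$ and steps $\lambda_n\in[0,1]$ is
\begin{equation}\label{H}
x_0=u,\qquad x_n=\lambda_nu+(1-\lambda_n)T_nx_{n-1}.
\end{equation}
Its convergence in Hilbert spaces was studied by Halpern \cite{Hal} and Wittmann \cite{Wit} for $N=1$, and by Bauschke \cite{Bau} for arbitrary $N$. A companion scheme, due to Xu \cite{Xu} for $N=1$, is
\begin{equation}\label{A}
y_0=u,\qquad y_n=T_n(\lambda_nu+(1-\lambda_n)y_{n-1}).
\end{equation}
Write $T_{n,N}=T_{n+N}\cdots T_{n+1}$. We call $d(x_n,T_{n,N}x_n)$ the {\em residual}, and the iteration is {\em asymptotically regular} if the residual tends to $0$. A rate is {\em linear} if the residual $\eps$ is reached in $O(1/\eps)$ steps.

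Our starting point is the following result of Leu\c{s}tean and Nicolae \cite[Theorem 3.1 and Corollary 3.2]{LN}, which we recall for bounded domains.

\begin{theorem}\label{old}
Let $C$ be a convex subset of an $(r,\delta)$-convex space, where $\delta<1$ and $\diam C\le M\le r/2$. Suppose that $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $\sum|\lambda_{n+N}-\lambda_n|<\infty$. Then \eqref{H} and \eqref{A} are asymptotically regular, with an explicit rate that depends only on $M,N,\delta$ and on moduli for these three conditions.
\end{theorem}

For $\lambda_n=1/(n+1)$ this rate is exponential in $NM/((1-\delta)\eps)$. Much better rates are now known for one mapping and $\delta=0$. Sabach and Shtern \cite{SS} obtained a linear rate, and their argument extends to $W$-hyperbolic and CAT$(0)$ spaces \cite{CL,FC}. In Hilbert spaces, Lieder \cite{Lie} proved the bound $2\|u-p\|/(n+1)$, where $p$ is a fixed point, and Park and Ryu \cite{PR} showed that no deterministic method does better. The optimal steps in normed spaces were found in \cite{CC,BCL}.

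The example which motivates $\delta>0$ is a CAT$(\kappa)$ space with $\kappa>0$. Normalize $\kappa=1$. On a set of diameter $M$ one then has $1-\delta=\cos M$, so even the Sabach--Shtern argument only bounds the residual by $O(NM/(n\cos M))$. This bound blows up at $M=\pi/2$, as does the rate in \cite{LN2}. Beyond $\pi/2$, moving two points towards the anchor may increase their distance. Qualitative results on Halpern-type iterations in these spaces, such as \cite{Pia,KS,EK}, assume that fixed points exist and work with distances below $\pi/2$.

In this paper we remove this barrier. If $C$ lies within distance $M\le\pi/2$ of $u$, we choose steps for which the residual of \eqref{H} after $m$ cycles is at most
\[
\frac{2M}{m+2}.
\]
The curvature does not appear in this bound, and at $M=\pi/2$ no deterministic method improves it. If $C$ has any diameter $D\in[\pi/2,\pi)$, a restarted version of \eqref{H} reaches the residual $\eps$ within $27N/(\eps\sin^2D)$ evaluations. For $D=\pi$ there may be no approximate fixed points at all. Neither result assumes completeness or the existence of fixed points. Finally, we show that in general $(r,\delta)$-convex spaces the best residual that \eqref{H} can guarantee has order $NM/(N+(1-\delta)n)$. Thus our main results cannot be derived from $(r,\delta)$-convexity alone.

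\section{$(r,\delta)$-convex spaces and CAT$(\kappa)$ spaces}

An {\em $r$-geodesic bicombing} on a metric space $(X,d)$ assigns to each ordered pair $x,y$ with $d(x,y)\le r$ a constant speed geodesic $\gamma_{x,y}:[0,1]\to X$ from $x$ to $y$. We write $(1-t)x+ty$ for $\gamma_{x,y}(t)$. Following \cite{LN}, for $\delta\in[0,1]$ the space is {\em $(r,\delta)$-convex} if
\begin{equation}\label{rdelta}
d(\gamma_{x,y}(t),\gamma_{x,z}(t))\le(t+\delta(1-t))\,d(y,z)
\end{equation}
whenever $t\in[0,1]$ and the mutual distances of $x,y,z$ are at most $r$.

Let $\kappa>0$ and $D_\kappa=\pi/\sqrt\kappa$. In a CAT$(\kappa)$ space, points $x,y$ at distance less than $D_\kappa$ are joined by a unique segment $[x,y]$, and triangles of perimeter less than $2D_\kappa$ are at least as thin as their spherical comparison triangles (see \cite{BH}). A subset is {\em convex} if it contains all such segments between its points. Multiplying the metric by $\sqrt\kappa$ produces a CAT$(1)$ space, so we work with $\kappa=1$. By \cite[Proposition 2.2]{LN}, a CAT$(1)$ space is $(M,1-\cos M)$-convex for $0<M\le\pi/2$.

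We abbreviate $\ip xy=\cos d(x,y)$. The following inequality is standard for triangles of perimeter less than $2\pi$ (see \cite{KS}). We need it for larger triangles too.

\begin{lemma}\label{comparison}
Let $u,y,p$ be points of a CAT$(1)$ space with $0<\rho=d(u,y)<\pi$ and $d(p,\cdot)\le\pi$ on $[u,y]$. If $x\in[u,y]$ and $\ell=d(x,y)$, then
\[
\sin\rho\,\ip xp\ge\sin\ell\,\ip up+\sin(\rho-\ell)\,\ip yp .
\]
\end{lemma}
\begin{proof}
Parametrize $[u,y]$ by arc length as $\gamma:[0,\rho]\to X$ and put $f(s)=\ip{\gamma(s)}p$. For each $s\in(0,\rho)$ and all small $h>0$,
\begin{equation}\label{local}
f(s-h)+f(s+h)\le2\cos h\,f(s).
\end{equation}
Indeed, if $d(\gamma(s),p)<\pi$, the triangle with vertices $p,\gamma(s\pm h)$ has perimeter less than $2\pi$, and \eqref{local} is the CAT$(1)$ inequality. If $d(\gamma(s),p)=\pi$, then $f(s)=-1$ and $f(s\pm h)\le-\cos h$ by the triangle inequality.

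Let $g$ be the solution of $g''+g=0$ which agrees with $f$ at $0$ and $\rho$. The claim is that $f\ge g$. If it fails, put $\varphi(s)=\cos(s-\rho/2)>0$, let $-\mu<0$ be the minimum of $(f-g)/\varphi$, and let $s\in(0,\rho)$ be the first point where it is attained. The function $f-g+\mu\varphi$ is nonnegative, vanishes at $s$ and is positive to the left of $s$. It also satisfies \eqref{local}, which is impossible.
\end{proof}

We shall specify the steps of \eqref{H} through weights.

\begin{definition}\label{weighted}
Let $X$ be a CAT$(1)$ space. The {\em weighted iteration} with initial mass $Z_0>0$ and weights $w_1,w_2,\ldots>0$ is the iteration \eqref{H} in which $Z_n>0$ and $\lambda_n\in(0,1)$ are determined by the polar decomposition
\begin{equation}\label{polar}
Z_ne^{\ii\lambda_n\rho_n}=Z_{n-1}+w_ne^{\ii\rho_n},\qquad\rho_n=d(u,T_nx_{n-1}).
\end{equation}
Here we require $\rho_n<\pi$, and we set $\lambda_n=w_n/Z_n$ if $\rho_n=0$.
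\end{definition}

On the unit sphere of a Hilbert space this says that $Z_nx_n=Z_{n-1}T_nx_{n-1}+w_nu$. In general it describes averaging in the Euclidean cone over $X$, which is CAT$(0)$ by Berestovskii's theorem \cite[II.3.14]{BH}. The step $\lambda_n$ depends on the observed distance $\rho_n$. Other adaptive choices of steps, in linear spaces, appear in \cite{HXDM,BCL}.

\section{Linear rates of asymptotic regularity}

Unless stated otherwise, $X$ is a CAT$(1)$ space, $C\subseteq X$ is convex, $u\in C$ and $T_1,\ldots,T_N:C\to C$ are nonexpansive. Put $S=T_N\cdots T_1$.

Let $v_0=u,v_1,\ldots,v_m$ be a Halpern iteration of the single mapping $S$. We regard it as an instance of \eqref{H} by using its $k$-th step as $\lambda_{kN}$ for $1\le k\le m$ and setting all other $\lambda_n$ equal to $0$. Then $x_{kN}=v_k$ for $k\le m$.

Our first main result keeps the anchor fixed.

\begin{theorem}\label{main1}
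Let $0<M\le\pi/2$ and suppose that $d(u,x)\le M$ for all $x\in C$. Given an integer $m\ge0$, put
\[
\omega=\frac{2M}{m+2},\qquad w_k=\cos\big(M-(k+1)\omega\big).
\]
Let $(x_n)$ be the instance of \eqref{H} given by the weighted iteration of $S$ with initial mass $w_0$ and weights $w_1,\ldots,w_m$. Then
\[
d(x_n,x_{n+N})=d(x_n,T_{n,N}x_n)\le\frac{2M}{m+2}\qquad\text{for all }n\ge mN.
\]
In particular, a residual of at most $\eps$ can be reached in fewer than $2NM/\eps$ steps.
\end{theorem}

The bound is invariant under scaling, so it holds unchanged in CAT$(\kappa)$ spaces for $M\le D_\kappa/2$. The endpoint corresponds to the value $\delta=1$, which Theorem \ref{old} excludes.

Our second main result treats larger sets by restarting the iteration. Put $u_0=u$. Given $u_j$, let $\eps_j=d(u_j,Su_j)$. If $\eps_j=0$, set $u_{j+1}=u_j$. Otherwise put
\[
m_j=\left\lceil\frac{\pi}{\sin(\eps_j/2)}\right\rceil-1,\qquad\omega_j=\frac\pi{m_j+1}<\eps_j,
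\]
and let $u_{j+1}$ be the $m_j$-th term of the weighted iteration of $S$ with anchor $u_j$ and
\begin{equation}\label{restart}
Z_0=\frac{\sin\omega_j}{2(\cos\omega_j-\cos\eps_j)},\qquad w_k=\sin k\omega_j\quad(1\le k\le m_j).
\end{equation}
This round takes $Nm_j$ evaluations of the mappings $T_i$, including those which give $\eps_j$. The scheme uses neither the size of $C$ nor a target accuracy.

\begin{theorem}\label{main2}
Suppose that $\diam C\le D$, where $\pi/2\le D<\pi$. Then
\[
\sin^2\frac{\eps_{j+1}}2\le\Big(1-\frac34\sin^2D\Big)\sin^2\frac{\eps_j}2\qquad\text{for all }j\ge0.
\]
For every $\eps>0$, the first anchor with $d(u_j,Su_j)\le\eps$ is produced after at most
\[
\Phi(\eps,D,N)=\frac{27N}{\eps\sin^2D}
\]
evaluations of the mappings $T_i$.
\end{theorem}

The two theorems have the following qualitative consequence.

\begin{corollary}
Let $C$ be a nonempty convex subset of a CAT$(\kappa)$ space, $\kappa>0$. Suppose that $\diam C<D_\kappa$, or that $C$ lies within distance $D_\kappa/2$ of one of its points. Then $\inf_{x\in C}d(x,Tx)=0$ for every nonexpansive $T:C\to C$.
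\end{corollary}

A rotation of the circle of length $2D_\kappa$ shows that the condition on the diameter is sharp. Fixed points exist in complete spaces of radius less than $D_\kappa/2$ \cite{EF}. They need not exist here, as the shift in Section \ref{sec-lower} shows.

With equal weights one obtains a rule which uses the anchor after every mapping and needs no number of cycles to be fixed in advance.

\begin{proposition}\label{equal}
Let $C$ and $M$ be as in Theorem \ref{main1}, and let $(x_n)$ be the weighted iteration of $T_1,\ldots,T_N$ with $Z_0=1$ and all $w_n=1$. Put
\[
\beta_n=\frac{\sin M}{\sqrt{(n+1)(1+n\cos^2M)}}.
\]
Then, for all $n\ge0$, we have $2\sin\big(d(x_n,x_{n+N})/2\big)\le N\beta_n$ and
\[
d(x_n,T_{n,N}x_n)\le d(x_n,x_{n+N})+N\arcsin\beta_n\le\pi N\beta_n.
\]
\end{proposition}

\begin{corollary}\label{cat0}
Let $X$ be a CAT$(0)$ space, let $M>0$ satisfy $d(u,x)\le M$ on $C$, and let $(x_n)$ be given by \eqref{H} with $\lambda_n=1/(n+1)$. Then
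\[
d(x_n,x_{n+N})\le\frac{NM}{n+1},\qquad d(x_n,T_{n,N}x_n)\le\frac{2NM}{n+1}.
\]
\end{corollary}
\begin{proof}
Apply Proposition \ref{equal} in the CAT$(1)$ space $(X,sd)$ for small $s>0$. Since $\rho_k\le sM$, \eqref{polar} shows that the $k$-th mass tends to $k+1$ and the $k$-th step to $1/(k+1)$ as $s\to0$. By induction and convexity of $d$, the $k$-th weighted iterate converges to $x_k$ in $(X,d)$. Divide the first two estimates by $s$ and let $s\to0$.
\end{proof}

This is a cyclic counterpart of Lieder's bound. On bounded convex subsets of CAT$(0)$ spaces it replaces the exponential rate of \cite[Corollary 3.3]{LN} by a linear one, for the same steps.

We turn to lower bounds.

\begin{theorem}\label{lower}
Let $N\ge1$.
\begin{enumerate}
\item[(i)] There is a convex set $C$ of diameter $\pi/2$ in a CAT$(1)$ space with the following property. Consider any deterministic method which makes $n$ evaluations of the mappings $T_i$, choosing the indices and the points of $C$ adaptively, and then returns $x\in C$. There are nonexpansive $T_1,\ldots,T_N:C\to C$ for which
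\[
d(x,T_{k,N}x)\ge\frac{\pi}{\lfloor n/N\rfloor+2}\qquad\text{for all }k.
\]
\item[(ii)] For every $n$ and $M>0$ there are nonexpansive self-mappings $T_1,\ldots,T_N$ of $[0,M]$ for which \eqref{H}, with $u=0$ and any steps, has $d(x_n,T_{n,N}x_n)\ge NM/(n+N)$.
\item[(iii)] There are $C,u,T_1,\ldots,T_N$ with $\diam C=\pi/2$ for which every sequence of steps in \eqref{H} gives $\sum_nd(x_n,T_{n,N}x_n)^2=\infty$, and asymptotic regularity fails whenever $\sum\lambda_n^2<\infty$.
\end{enumerate}
\end{theorem}

By (i), Theorem \ref{main1} is exactly optimal at $M=\pi/2$ for every $N$ and every number of evaluations, and the order $N/\eps$ in Theorem \ref{main2} is optimal. By (ii), for smaller $M$ no choice of steps gains more than a factor $2$. By (iii), the dependence of the steps on $m$ in Theorem \ref{main1} is unavoidable at $M=\pi/2$, and the exponent $1/2$ which Proposition \ref{equal} gives there is best possible. The condition $\sum\lambda_n^2=\infty$ already occurs as a hypothesis in convergence theorems such as \cite{KS}. We do not know whether the factor $1/\sin^2D$ in Theorem \ref{main2} is optimal.

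The last result concerns the whole class of spaces in Theorem \ref{old}, with $\delta=1$ now allowed.

\begin{theorem}\label{general}
Let $\delta\in[0,1]$, $0<M\le r$, $c=1-\delta$ and $B_n=\dfrac{NM}{N+cn}$.
\begin{enumerate}
\item[(i)] If $X$ is $(r,\delta)$-convex, $\diam C\le M$ and $\lambda_n=2/(cn+2)$, then \eqref{H} satisfies
\[
d(x_n,T_{n,N}x_n)\le\min\Big\{M,\frac{4NM}{c(n+1)+2}\Big\}\le5B_n.
\]
\item[(ii)] There are an $(r,\delta)$-convex space $X=C$ of diameter $M$, a point $u$ and nonexpansive $T_1,\ldots,T_N$ such that \eqref{H} satisfies $d(x_n,T_{n,N}x_n)\ge B_n/16$ for all $n$ and all choices of steps.
\end{enumerate}
\end{theorem}

Part (i) is a direct adaptation of \cite{SS,CC} to the recurrence in \cite[Lemma 4.2]{LN}. The new point is (ii), which shows that the loss of $1/(1-\delta)$ is unavoidable in this class. The bicombing used there is not reversible, a property which the definition does not require.

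\begin{remark}\rm
The upper bounds for \eqref{H} pass to \eqref{A} at the cost of one step, as observed in \cite{LN3} for $N=1$. Indeed, $y_0=u$ and $y_n=T_nx_{n-1}$ define the iteration \eqref{A} with the steps shifted by one place. Since $T_{n+1,N}T_{n+1}=T_{n+1}T_{n,N}$, we have $d(y_{n+1},T_{n+1,N}y_{n+1})\le d(x_n,T_{n,N}x_n)$.
\end{remark}

\section{Proofs of the main results}

In Theorems \ref{main1} and \ref{main2} and Proposition \ref{equal}, all distances in $C$ are at most $\pi$ and all distances to the anchor are less than $\pi$. Hence the weighted iterations are well defined, Lemma \ref{comparison} applies, and $\ip{Tx}{Ty}\ge\ip xy$ for every nonexpansive $T:C\to C$. The next two lemmas are stated under these assumptions.

\begin{lemma}\label{step}
A weighted iteration satisfies, for $n\ge1$ and $p\in C$,
\begin{equation}\label{super}
Z_n\ip{x_n}p\ge Z_{n-1}\ip{T_nx_{n-1}}p+w_n\ip up.
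\end{equation}
Moreover, with $h_n=Z_{n-1}\cos\rho_n$ and $g_n=Z_n\ip u{x_n}$,
\begin{equation}\label{mass}
g_n=h_n+w_n,\quad Z_n^2=Z_{n-1}^2+w_n(h_n+g_n),\quad Z_n\ge Z_{n-1}+w_n\cos\rho_n.
\end{equation}
\end{lemma}
\begin{proof}
The case $\rho_n=0$ is trivial. Otherwise put $\ell=\lambda_n\rho_n=d(x_n,T_nx_{n-1})$. Conjugating \eqref{polar} and multiplying by $e^{\ii\rho_n}$ gives
\[
Z_ne^{\ii(\rho_n-\ell)}=Z_{n-1}e^{\ii\rho_n}+w_n.
\]
The real part of this identity is $g_n=h_n+w_n$. Its imaginary part and that of \eqref{polar} are $Z_n\sin(\rho_n-\ell)=Z_{n-1}\sin\rho_n$ and $Z_n\sin\ell=w_n\sin\rho_n$. So \eqref{super} follows from Lemma \ref{comparison}. The remaining assertions follow by taking the modulus and the real part in \eqref{polar}.
\end{proof}

Both main theorems rest on the following monotone quantity. It plays the role of the telescoping and potential arguments of Lieder \cite{Lie} and Diakonikolas \cite{Dia} in Hilbert spaces.

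\begin{lemma}\label{energy}
Let $(w_k)_{k\in\mathbb Z}$ satisfy $w_{k-1}+w_{k+1}=2w_k\cos\omega$ and $w_1,\ldots,w_m>0$. Let $v_0,\ldots,v_m$ be the weighted iteration of $S$ with these weights and any initial mass $Z_0>0$. Then
\[
E_k=Z_k^2\big(\ip{v_k}{Sv_k}-\cos\omega\big)-w_kZ_k\ip u{Sv_k}+w_{k+1}Z_k\ip u{v_k}-\tfrac12w_kw_{k+1}
\]
is nondecreasing for $0\le k\le m$.
\end{lemma}
\begin{proof}
Put $Q_k=Z_k^2\ip{v_k}{Sv_k}$, $h_{k+1}=Z_k\ip u{Sv_k}$ and $g_k=Z_k\ip u{v_k}$. Let $1\le k\le m$. We use \eqref{super} with $p=Sv_k$, then the nonexpansivity of $S$, and then \eqref{super} with $p=v_{k-1}$:
\begin{align*}
Q_k&\ge Z_kZ_{k-1}\ip{Sv_{k-1}}{Sv_k}+w_kh_{k+1}\\
&\ge Z_kZ_{k-1}\ip{v_{k-1}}{v_k}+w_kh_{k+1}\\
&\ge Q_{k-1}+w_kg_{k-1}+w_kh_{k+1}.
\end{align*}
Together with \eqref{mass} and the recurrence for $(w_k)$, this gives
\begin{align*}
E_k-E_{k-1}&\ge(w_{k-1}-w_k\cos\omega)h_k+(w_{k+1}-w_k\cos\omega)g_k\\
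&\qquad-\tfrac12w_k(w_{k+1}-w_{k-1})\\
&=\tfrac12(w_{k+1}-w_{k-1})(g_k-h_k-w_k)=0.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{main1}}

Since $\lambda_n=0$ for $n>mN$, we have $x_{n+N}=T_{n,N}x_n$ for $n\ge mN$, and $d(x_n,x_{n+N})$ is nonincreasing in this range. So it suffices to show that $\eps:=d(v_m,Sv_m)\le\omega$.

Define $w_k=\cos(M-(k+1)\omega)$ for all $k\in\mathbb Z$. This sequence satisfies the recurrence of Lemma \ref{energy}, the terms $w_0,\ldots,w_m$ are positive, and
\[
w_{-1}=w_{m+1}=\cos M,\qquad w_0=w_m=\cos(M-\omega).
\]
As $Z_0=w_0$ and $v_0=u$,
\[
E_0=-w_0^2\cos\omega+\tfrac12w_0w_1=-\tfrac12w_0w_{-1}=-\tfrac12w_mw_{m+1}.
\]
Write $Z=Z_m$, $a=d(u,v_m)$ and $b=d(u,Sv_m)$. After division by $Z$, the inequality $E_m\ge E_0$ becomes
\begin{equation}\label{end}
Z(\cos\omega-\cos\eps)\le\cos M\cos a-\cos(M-\omega)\cos b.
\end{equation}
Also, by \eqref{mass},
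\begin{equation}\label{Zlow}
Z\ge\cos M\sum_{k=0}^mw_k=\cos M\,\frac{\sin(M-\omega/2)}{\sin(\omega/2)}.
\end{equation}

Suppose that $\eps>\omega$, so that the left side of \eqref{end} is positive. Then $b>\omega$, since otherwise $\cos(M-\omega)\cos b\ge\cos(M-\omega)\cos\omega\ge\cos M$. The identity
\[
\cos(M-\omega)\cos b-\cos M\cos(b-\omega)=\sin\omega\sin(M-b)\ge0
\]
and \eqref{end} yield
\[
0<Z(\cos\omega-\cos\eps)\le\cos M\big(\cos a-\cos(b-\omega)\big).
\]
Hence $t:=b-a>\omega$. The triangle inequality gives $t\le\eps$, and therefore
\[
Z(\cos\omega-\cos t)\le\cos M\big(\cos(b-t)-\cos(b-\omega)\big).
\]
Put $\theta=(t+\omega)/2\in(\omega,b)$. Dividing by $2\sin((t-\omega)/2)$, we obtain $Z\sin\theta\le\cos M\sin(b-\theta)$. But \eqref{Zlow} and $b\le M\le\pi/2$ give
\[
Z\sin\theta>Z\sin\frac\omega2\ge\cos M\sin\Big(M-\frac\omega2\Big)\ge\cos M\sin(b-\theta).
\]
This contradiction proves the theorem.\hfill$\Box$

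\subsection{Proof of Theorem \ref{main2}}

Fix $j$ with $\eps_j>0$. Write $m=m_j$, $\omega=\omega_j$ and
\[
\Delta=\cos\omega-\cos\eps_j>0,\qquad\Delta'=\cos\omega-\cos\eps_{j+1}.
\]
Apply Lemma \ref{energy} with the anchor $u_j$ and $w_k=\sin k\omega$. Here $w_0=w_{m+1}=0$ and $w_1=w_m=\sin\omega$. By the choice of $Z_0$ in \eqref{restart},
\[
E_0=-Z_0^2\Delta+Z_0\sin\omega=\frac{\sin^2\omega}{4\Delta}.
\]
Since $d(u_j,Su_{j+1})\le D$,
\[
E_m=-Z_m^2\Delta'-Z_m\sin\omega\,\ip{u_j}{Su_{j+1}}\le-Z_m^2\Delta'+Z_m\sin\omega\,|\cos D|.
\]
With $\xi=\sin\omega/Z_m$, the inequality $E_m\ge E_0$ therefore gives
\[
\Delta'\le\xi|\cos D|-\frac{\xi^2}{4\Delta}\le\Delta\cos^2D.
\]
Put $s_j=\sin(\eps_j/2)$. Using $\cos t=1-2\sin^2(t/2)$ and $\omega\le s_j$, we get
\[
s_{j+1}^2\le s_j^2\cos^2D+\sin^2\frac\omega2\,\sin^2D\le\Big(1-\frac34\sin^2D\Big)s_j^2.
\]

In particular $s_{j+1}\le qs_j$, where $q=1-\frac38\sin^2D<1$. Let $J$ be the first index with $\eps_J\le\eps$. We may assume that $J\ge1$. For $j<J$ we have $q^{J-1-j}s_j\ge s_{J-1}\ge\eps_{J-1}/\pi>\eps/\pi$. The number of evaluations which produce $u_J$ is thus
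\[
N\sum_{j<J}m_j\le N\sum_{j<J}\frac\pi{s_j}\le\frac{\pi^2N}{\eps(1-q)}=\frac{8\pi^2N}{3\eps\sin^2D}<\frac{27N}{\eps\sin^2D}.
\]
This completes the proof.\hfill$\Box$

\subsection{Proof of Proposition \ref{equal}}

Put $P_n=Z_nZ_{n+N}\ip{x_n}{x_{n+N}}$. For $n\ge1$, apply \eqref{super} first at the index $n+N$ and then at the index $n$. Since $T_{n+N}=T_n$, this gives
\begin{align*}
P_n&\ge Z_nZ_{n+N-1}\ip{x_n}{T_nx_{n+N-1}}+g_n\\
&\ge Z_{n-1}Z_{n+N-1}\ip{T_nx_{n-1}}{T_nx_{n+N-1}}+h_{n+N}+g_n\\
&\ge P_{n-1}+h_{n+N}+h_n+1.
\end{align*}
By \eqref{mass}, $Z_k^2=Z_{k-1}^2+2h_k+1$. It follows that
\[
G_n:=Z_n^2+Z_{n+N}^2-2P_n=(Z_{n+N}-Z_n)^2+4Z_nZ_{n+N}\sin^2\frac{d(x_n,x_{n+N})}2
\]
is nonincreasing. We have $\cos M\le Z_k-Z_{k-1}\le1$ for all $k\ge1$. Hence $G_0=1+Z_N^2-2g_N=Z_{N-1}^2\le N^2$ and $Z_{n+N}-Z_n\ge N\cos M$, so
\[
2\sin\frac{d(x_n,x_{n+N})}2\le\frac{N\sin M}{Z_n}.
\]
Furthermore, $h_k\ge Z_{k-1}\cos M\ge k\cos^2M$. Summing gives $Z_n^2\ge(n+1)(1+n\cos^2M)$, that is, $\sin M/Z_n\le\beta_n$. This proves the first estimate.

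For any steps, the triangle inequality and nonexpansivity give, as in \cite{LN},
\begin{equation}\label{triangle}
d(x_n,T_{n,N}x_n)\le d(x_n,x_{n+N})+\sum_{k=n+1}^{n+N}\lambda_k\,d(u,T_kx_{k-1}).
\end{equation}
Here $\sin(\lambda_k\rho_k)=\sin\rho_k/Z_k\le\beta_n$ for $k>n$, which proves the second estimate. The last one follows from $t\le\frac\pi2\sin t$ on $[0,\pi/2]$.\hfill$\Box$

\subsection{Proof of Theorem \ref{lower}}\label{sec-lower}

For an infinite set $I$, let $C_I$ be the set of unit vectors of $\ell^2(I)$ with nonnegative coordinates, with the angular metric. It is a convex subset of diameter $\pi/2$ of the unit sphere, which is CAT$(1)$. Each injection $\sigma:I\to I$ induces a distance-preserving self-mapping of $C_I$ by $e_\alpha\mapsto e_{\sigma(\alpha)}$.

(i) Take $C=C_I$ with $I$ uncountable. Following the usual resisting oracle technique, we construct injections $\sigma_1,\ldots,\sigma_N$ inducing $T_1,\ldots,T_N$ while the method runs.

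Suppose that the $j$-th query asks for $T_iq$. Let $A_j$ be the union of the supports of the first $j$ query points and the first $j-1$ answers. This set is countable. On those elements of the support of $q$ where $\sigma_i$ is still undefined, define it injectively with values outside $A_j$. Give the new arrows $\alpha\to\sigma_i(\alpha)$ the label $j$. This determines the answer and keeps $\sigma_i$ injective. When the method returns $x$, let $A_{n+1}$ be the union of the supports of $x$ and of all queries and answers. Extend each $\sigma_i$ to an injection of $I$ whose new values lie outside $A_{n+1}$, and label the new arrows $n+1$.

The sets $A_j$ increase. An arrow labelled $j$ ends outside $A_j$, and it starts in $A_j$ if $j\le n$. So along a directed path which ends in the support of $x$, the last label is at most $n$ and the labels strictly increase. Such a path has at most $n$ arrows.

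Let $\sigma$ be the injection inducing $T_{k,N}$, and put $m=\lfloor n/N\rfloor$. It follows that the support of $x$ splits into maximal chains $\alpha,\sigma(\alpha),\ldots,\sigma^{l-1}(\alpha)$ with $l\le m+1$. The adjacency matrix of a path on $l$ vertices has largest eigenvalue $2\cos\frac\pi{l+1}$ (compare \cite{HH}). Summing over the chains gives
\[
\cos d(x,T_{k,N}x)=\sum_\alpha x_\alpha x_{\sigma(\alpha)}\le\cos\frac\pi{m+2}.
\]

(ii) Put $h=M/(n+N)$ and $T_ix=\min\{x+h,M\}$ for all $i$. Then $x_n\le nh$, and so $T_{n,N}x_n=x_n+Nh$.

(iii) Take $C=C_{\mathbb N}$ and $u=e_0$, and let every $T_i$ be the shift $T:e_k\mapsto e_{k+1}$. Since $T(C)$ is orthogonal to $u$,
\[
x_n=\sin\frac{\pi\lambda_n}2\,e_0+\cos\frac{\pi\lambda_n}2\,Tx_{n-1}.
\]
The zeroth coordinate shows that $d(x_n,T^Nx_n)\ge\|x_n-T^Nx_n\|\ge\lambda_n$. This settles the case $\sum\lambda_n^2=\infty$. If $\sum\lambda_n^2<\infty$, let $k$ be the last index with $\lambda_k=1$, or $k=0$ if there is none. For $n\ge k$ the last nonzero coordinate of $x_n$ equals $\prod_{j=k+1}^n\cos(\pi\lambda_j/2)$. These products are bounded away from $0$, and each is a coordinate of $T^Nx_n-x_n$.\hfill$\Box$

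\subsection{Proof of Theorem \ref{general}}

(i) Put $a_k=d(x_k,x_{k+N})$ and $R_k=a_k+M\sum_{i=1}^N\lambda_{k+i}$. By \eqref{triangle}, the $k$-th residual is at most $R_k$. Compare both $x_k$ and $x_{k+N}$ with $\lambda_ku+(1-\lambda_k)T_kx_{k+N-1}$. By \eqref{rdelta},
\[
a_k\le(1-c\lambda_k)a_{k-1}+M(\lambda_k-\lambda_{k+N}).
\]
As $(\lambda_k)$ is nonincreasing, this implies $R_k\le(1-c\lambda_k)R_{k-1}+cNM\lambda_k^2$. Since $a_0\le(1-\lambda_N)M$, we have $R_0\le NM\le2NM\lambda_1$. If $R_{k-1}\le2NM\lambda_k$, then
\[
R_k\le2NM\lambda_k\Big(1-\frac{c\lambda_k}2\Big)\le\frac{2NM\lambda_k}{1+c\lambda_k/2}=2NM\lambda_{k+1}.
\]
This proves the first inequality. The second follows by considering the cases $cn\le4N$ and $cn>4N$.

(ii) We construct an $(\infty,\delta)$-convex space. By scaling we may take $M=2$. Let $I$ have the cardinality of the continuum, and put
\begin{gather*}
X=\{(s,v)\in\mathbb R\times\ell^\infty(I):0\le v_\alpha\le s\le1\text{ for all }\alpha\},\\
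d((s,v),(s',v'))=|s-s'|+\max\{|s-s'|,\|v-v'\|\}.
\end{gather*}
This is a convex subset of a normed space, and it has diameter $2$. Let $u=(0,0)$. For geodesics starting at points other than $u$ use linear segments, which satisfy \eqref{rdelta}. For those starting at $u$ put
\[
\gamma_{u,(s,v)}(t)=\big(ts,\min\{\phi(t)v,ts\}\big),\qquad\phi(t)=t+\delta(1-t),
\]
with the minimum taken in each coordinate. The second component is $s$-Lipschitz in $t$, so this is a geodesic of constant speed $2s$. For fixed $t$, the second components for two endpoints differ by at most $\max\{\phi(t)\|v-v'\|,t|s-s'|\}$. Since $t\le\phi(t)$, \eqref{rdelta} follows.

Identify $I$ with $\{-1,1\}\times\mathbb R\times I$. Define $F:X\to[0,\frac12]^I$ by letting the coordinate $(\tau,b,\alpha)$ of $F(s,v)$ be the point of $[0,\frac12]$ nearest to $v_\alpha+\tau s+b$. Then
\[
\|F(x)-F(x')\|=\min\{\tfrac12,d_1(x,x')\},
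\]
where $d_1((s,v),(s',v'))=|s-s'|+\|v-v'\|$. As $d_1\le d$, the mapping $Tx=(1,F(x))$ is nonexpansive. Take $T_1=\cdots=T_N=T$.

Fix $n$ and $\lambda_1,\ldots,\lambda_n$. Set $\lambda_0=1$ and $\lambda_k=0$ for $k>n$, so that $x_{n+N}=T_{n,N}x_n$. The first component of $x_k$ is always $1-\lambda_k$, and
\[
x_k=\big(1-\lambda_k,(1-c\lambda_k)F(x_{k-1})\big)\qquad\text{if }\lambda_k\le\tfrac12.
\]
Let $k_0\in[0,n]$ be the largest $k$ such that $\lambda_k>\frac12$ or $c\sum_{j\ge k}\lambda_j>\frac12$. Put $\eta_k=|\lambda_k-\lambda_{k+N}|$ and $b_k=\min\{\frac12,d_1(x_k,x_{k+N})\}$. Then $b_{k_0}\ge\min\{\frac12,\eta_{k_0}\}$, and for $k>k_0$,
\[
d_1(x_k,x_{k+N})\ge\eta_k+(1-c\lambda_k)b_{k-1}-\frac{c\eta_k}2\ge(1-c\lambda_k)b_{k-1}+\frac{\eta_k}2.
\]
With $V=\sum_{k=k_0}^n\eta_k$, induction gives
\[
b_n\ge\frac12\min\{1,V\}\prod_{k=k_0+1}^n(1-c\lambda_k)\ge\frac14\min\{1,V\},
\]
where the last step uses $c\sum_{k>k_0}\lambda_k\le\frac12$.

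By telescoping, each residue class modulo $N$ contributes to $V$ at least the largest $\lambda_k$ with $k\ge k_0$ in that class. A class has at most $n/N+1$ elements in $[0,n]$. Therefore
\[
V\ge\max\Big\{\lambda_{k_0},\frac N{n+N}\sum_{k\ge k_0}\lambda_k\Big\}\ge\frac N{2(N+cn)}
\]
by the choice of $k_0$. We conclude that
\[
d(x_n,T_{n,N}x_n)\ge b_n\ge\frac N{8(N+cn)}=\frac{B_n}{16},
\]
as required.\hfill$\Box$

\end{document}
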